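# Anisotropic denoising without smoothness: lifting arbitrary directional estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded function of $m$ groups of variables is observed in Gaussian white noise of level $\varepsilon$. For each group we are given a denoiser, of any kind, for the sections obtained by freezing the other groups. We build a multivariate estimator from these denoisers and bound its risk in terms of their errors. If, at noise level $\tau$, the sections in direction $i$ are recovered in $\mathbb L_{2m}$ at the rate $\tau^{2s_i/(2s_i+1)}$, then the function is recovered in $\mathbb L_2$ at the rate $\varepsilon^{2\bar s/(2\bar s+1)}$, where $1/\bar s=\sum 1/s_i$. There is no logarithmic loss, the construction does not use the $s_i$, and no exponent smaller than $2m$ works for all $s_i$. More generally, when each direction has its own error exponent, we find the exact worst-case minimax rate in $\mathbb L_p$, $2\le p<\infty$, apart from one boundary case at $p=2$. The three zones known for bounded anisotropic Nikolskii classes reappear, although no smoothness is assumed. For $p>2$ the denoisers must tolerate a small uniform perturbation of the signal, and we show that this condition cannot be dropped.

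*Key words:* Denoising – Anisotropy – Oracle inequality – Minimax rate of convergence – Exponential weights

## 1. Introduction

A function with regularity $s_i$ along the $i$-th axis can be recovered from white noise at the rate $\varepsilon^{2\bar s/(2\bar s+1)}$, where $1/\bar s=\sum 1/s_i$. Kerkyacharian, Lepski and Picard [7] proved that this holds for the $\mathbb L_p$ risk even when each regularity is measured in its own norm $\mathbb L_{p_i}$, under embedding conditions and the restriction $\sum_i[(p/p_i-1)/s_i]_+<2$. The other regimes were studied in [8], by Goldenshluger and Lepski [4] in the density model, and by Lepski [9], who also obtained exact adaptation in the zone of [7].

These works use smoothness in an essential way. In each direction the function is approximated by linear operators, and these operators commute. Linearity and commutation are also the assumptions of the general selection rule of [3]. They fail if the sections are estimated by a nonlinear method, or if the right kernel changes from one section to the next.

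The aim of this paper is to show that the harmonic mean, and the zone where it gives the rate, do not come from smoothness. The model is

$$Y(dx)=f(x)\,dx+\varepsilon W(dx),\qquad x\in\mathbb X_1\times\dots\times\mathbb X_m,\qquad |f|\le1. \tag{1}$$

We only assume that some procedure would estimate the sections of $f$ in direction $i$ if they were observed. In (1) they are not observed, since each lies on a null set.

Suppose that this procedure has the rate $\tau^{2s_i/(2s_i+1)}$ in $\mathbb L_{q_i}$, and define $q$ by

$$\frac{2+1/\bar s}{q}=\sum_{i=1}^m\frac{2+1/s_i}{q_i}. \tag{2}$$

We prove that $f$ can be estimated at the rate $\varepsilon^{2\bar s/(2\bar s+1)}$ in $\mathbb L_2$ whenever $q>2$. The same rate holds in $\mathbb L_p$, $2<p<q$, if the procedures are stable under small uniform perturbations. With $q_i=p_i(2s_i+1)$, the inequality $p<q$ reads $\sum_i(p/p_i-1)/s_i<2$, which is the condition of [7] without the positive parts. We also find the worst-case rates for finite $p>q$, $p\ge2$, again under stability when $p>2$.

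This is much stronger than saying that sample sizes multiply. Accuracy $\delta$ in direction $i$ requires $\tau^{-2}=\delta^{-2-1/s_i}$, and the product of these numbers is $\delta^{-2m-1/\bar s}$. Our estimator needs only $\varepsilon^{-2}=\delta^{-2-1/\bar s}$: the factor $\delta^{-2}$ is paid once.

The procedure improves a current estimate $g$, treating each amplitude of the residual $f-g$ separately. It runs the denoisers on *simulated* observations of the sections of $g$. This yields prior distributions that give appreciable mass to approximations of the sections of the thresholded residual. These priors are merged into one prior on functions of all the variables. The data then select a direction of improvement from it. The construction is explicit, but we make no claim of computational efficiency.

Outside smoothness classes, the closest earlier results that we know concern uniform estimation of probabilities for families of sets with bounded VC dimension on axis-parallel lines. See Livni and Mansour [10], and Holzman, Moran and Shlimovich [5], who use random product grids. Several of our tools are classical: progressive mixtures and Gibbs posteriors [1, 13], mirror descent [12], and the splitting of a Gaussian observation [11]. Running an estimator on artificial data to obtain a list of candidates appears, for classification, in [6].

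Section 2 gives the assumptions. Section 3 defines an ideal multi-index bandwidth, constructs the estimator and states the general bounds (Theorems 1 and 2). Section 4 derives the rates (Theorem 3), shows that they are sharp (Theorem 4) and gives examples. Theorems 1 and 2 are proved in Section 5 and Theorem 3 in Section 6. The remaining proofs are in the appendix.

## 2. Model, basic assumptions

Let $m\ge2$, $\mathbb X_i=[0,1]^{d_i}$ and $\mathbb X=\prod_i\mathbb X_i$. We write $|E|$ for Lebesgue measure and $\mathbb U$ for the set of functions bounded by $1$, on whichever cube is being considered. Model (1) means that we observe $Y(u)=\langle f,u\rangle+\varepsilon W(u)$ for $u\in\mathbb L_2(\mathbb X)$. Here $f\in\mathbb U$, $0<\varepsilon\le1/16$, and $W$ is a standard Gaussian white noise.

When direction $i$ is considered, we write $x=(y,z)$ with $y\in\mathbb X_i$, and $f_z=f(\cdot,z)$. A *denoiser* in direction $i$ is any jointly measurable map $T$ that takes $z$, a noise level $\tau$ and an observation $v+\tau W_i$ on $\mathbb X_i$, and returns a function $T(z,\tau,v+\tau W_i)$ on $\mathbb X_i$.

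The loss is

$$\mathcal L(r)=\int_{\mathbb X}\ell(|r(x)|)\,dx,\qquad \ell(t)=t\varphi(t).$$

We assume that $\varphi$ is convex and strictly increasing on $[0,\infty)$, that $\varphi(0)=0$, and that $\ell(2t)\le2^p\ell(t)$ for some $2\le p<\infty$. The main example is $\ell(t)=t^p$. Note that $\ell$ is convex and that $\ell(t)/t^2$ is nondecreasing.

We give $\mathbb U$ the Borel structure of $\mathbb L_1$. We evaluate $u\in\mathbb U$ at a point by the upper limit of its dyadic averages, and define $Y(u)$ by expansion in a fixed orthonormal basis. With these conventions all the constructions below are jointly measurable.

## 3. The lifted procedure. Upper bounds

### 3.1. Preliminaries

#### 3.1.1. Directional failure probabilities

Let $\mathbb D=\{1,\frac12,\frac14,\dots\}$ and fix $\beta\in[0,1]$. For $a,h\in\mathbb D$ put $\tau=a\sqrt h$ and

$$\gamma_i(T,a,h;f)=\sup_{\|b\|_\infty\le\beta a}\int_{\mathbb X}\mathbb P\big\{|T(z,\tau,f_z+b_z+\tau W_i)(y)-f(y,z)|>a\big\}\,dy\,dz. \tag{3}$$

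At this noise level an average over a set of measure $h$ has standard deviation $a$. So $h$ plays the role of a bandwidth, although $T$ need not have one. If $\beta=0$, (3) involves only the performance of $T$ on the sections of $f$. If $\beta>0$, it also requires stability.

We use (3) in two ways.

- **(A)** Given finite families $\mathcal T_i$ of denoisers and a function $f$, put $\gamma_i(a,h)=\min_{T\in\mathcal T_i}\gamma_i(T,a,h;f)$.
- **(B)** Given a class $\mathcal F\subset\mathbb U$, put $\gamma_i(a,h)=\inf_T\sup_{f\in\mathcal F}\gamma_i(T,a,h;f)$.

#### 3.1.2. Ideal multi-index bandwidth

In both cases define, with $\min\emptyset=\infty$,

$$\Gamma(a,\eta)=1\wedge\min\Big\{\sum_{i=1}^m\gamma_i(a,h_i):\ h\in\mathbb D^m,\ \frac{\eta}{\sqrt{h_1\cdots h_m}}\le a\Big\}. \tag{4}$$

This replaces the balance equations of [7] between the directional biases and the stochastic term.

Weights $\lambda_a\in\mathbb D\cup\{0\}$, $a\in\mathbb D$, are called *admissible* if

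$$\sum_{a:\ \beta a<t}\lambda_a\frac{\ell(a)}{a^2}\le\frac{\ell(t)}{t^2}\qquad\text{for all }t>0. \tag{5}$$

For quadratic loss this says that $\sum_a\lambda_a\le1$. With the convention $\Gamma(a,\infty)=1$, set

$$B(\eta)=\inf_{\lambda\text{ admissible}}\ \sum_{a\in\mathbb D}\ell(a)\,\Gamma(a,\eta\lambda_a^{-m/2}),\qquad B^*(\varepsilon)=\sup_{\eta\ge\varepsilon}(\varepsilon/\eta)^pB(\eta). \tag{6}$$

### 3.2. From denoisers to priors

We use the Gibbs variational inequality

$$\log\int e^J\,d\pi\ \ge\ \int J\,d\nu-\mathrm{KL}(\nu,\pi), \tag{7}$$

which is an equality for $d\nu\propto e^Jd\pi$ when $J$ is bounded. For a probability $\pi$ on $\mathbb U$, a function $v\in\mathbb U$ and $n>0$, define the *cost*

$$\mathcal C_n(\pi,v)=\min_\nu\Big\{\int\|u-v\|_1\,\nu(du)+\frac{\mathrm{KL}(\nu,\pi)}n\Big\}=-\frac1n\log\int e^{-n\|u-v\|_1}\pi(du).$$

It is nonincreasing in $n$. The cost of a uniform mixture of $M$ probabilities exceeds that of any of them by at most $n^{-1}\log M$.

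A *directional prior* in direction $i$ is a measurable family $\pi=(\pi_z)$ of probabilities on the functions on $\mathbb X_i$ bounded by $1$. Its cost is $\mathcal C_n(\pi,v)=\int\mathcal C_n(\pi_z,v_z)\,dz$.

**Proposition 1.** *Let $\pi^i$ be a directional prior in direction $i$ and $n_i$ a positive integer, for $i=1,\dots,m$. One can construct from them a probability $\Pi$ on $\mathbb U$ such that, for every $v\in\mathbb U$,*

$$\mathcal C_{n_1\cdots n_m}(\Pi,v)\le4^m\sum_{i=1}^m\mathcal C_{n_i}(\pi^i,v).$$

Let $\psi(t)=\operatorname{sign}(t)\min\{1,(|t|-1)_+\}$, and let $H\ge2$ be a constant. Throughout the paper $\alpha$ stands for $Ha$. Given $g\in\mathbb U$, a denoiser $T$ and $\tau=a\sqrt h$, let

$$\pi_z=\text{the law of }\ \psi\Big(\frac{T(z,\tau,g_z+\tau W_i)-g_z}{\alpha}\Big). \tag{8}$$

This prior does not depend on $f$. Nevertheless it describes the part of $f-g$ that exceeds $\alpha$.

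**Lemma 1.** *Let $f\in\mathbb U$, $r=f-g$ and $u_a^*=\psi(r/\alpha)$. The prior (8) satisfies*

$$\mathcal C_n(\pi,u_a^*)\le2\gamma_i(T,a,h;f)+\frac1H\,|\{|r|>\alpha/2\}|+\frac1{2nha^2}\int r^2\,\mathbf 1\{|r|>\beta a\}.$$

Both statements are proved in the appendix.

### 3.3. Construction of the estimator

The constants $H$ and $\Lambda$ are powers of two and $R$ is an integer. They depend only on $m$ and $p$, and are fixed in Section 5. Put $\theta=16^{-p}$.

#### 3.3.1. Designs

Consider a noise level $\sigma\ge\varepsilon$ and put $\eta=\Lambda^{m/2}\sigma$. A *design* at level $a\in\mathbb D$ is either empty, or consists of denoisers $T_1,\dots,T_m$ and numbers $\lambda,h_1,\dots,h_m\in\mathbb D$ with

$$a^2\lambda^mh_1\cdots h_m\ge\eta^2. \tag{9}$$

If $a<\varepsilon$, only the empty design exists.

Given $g\in\mathbb U$, each design defines a probability on $\mathbb U$. For the empty design it is the point mass at $0$. Otherwise it is given by Proposition 1, applied to the priors (8) with $n_i=\Lambda/(\lambda h_i)$. For every $\sigma$ and $a$ we fix a nonempty *menu* of at most $M$ designs. We let $\Pi_a$ be the uniform mixture of the corresponding probabilities.

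#### 3.3.2. A direction of improvement

Given $g$ and an observation $Y'=f+\sigma W$, put

$$\hat\nu_a(du)\propto\exp\Big\{\frac{\alpha}{2\sigma^2}\Big[Y'(u)-\langle g,u\rangle-\frac\alpha2\|u\|_1\Big]\Big\}\Pi_a(du),\qquad V(g,Y')=\sum_a\varphi(\alpha)\int u\,\hat\nu_a(du). \tag{10}$$

The sum has finitely many nonzero terms.

#### 3.3.3. Estimator

Let $\chi$ be the odd extension of $\varphi^{-1}$, and let $[t]_1$ be the point of $[-1,1]$ nearest to $t$. A *round* starts from $g\in\mathbb U$ and uses independent observations $Y_0,\dots,Y_{R-1}$ of noise level $\sigma$. It computes

$$w_0=0,\qquad g_k=[g+\chi(w_k)]_1,\qquad w_{k+1}=w_k+\theta V(g_k,Y_k),$$

and returns $\bar g=R^{-1}\sum_{k<R}g_k$.

Let $j_\varepsilon=\lceil\log_2(2/\varepsilon)\rceil$. Start from $g=0$ and perform successive rounds with $\sigma_j=2^j\sqrt{2R}\,\varepsilon$, for $j=j_\varepsilon,\dots,1,0$. The final output is $\hat f$.

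All these observations can be simulated from $Y$. Indeed, their precision-weighted mean is sufficient, and its noise level is at least $\varepsilon$ because $\sum_jR\sigma_j^{-2}\le\varepsilon^{-2}$. By convexity, averaging over the auxiliary randomness does not increase the risk.

### 3.4. Main result

**Theorem 1.** *Let each menu contain the empty design and all designs with $T_i\in\mathcal T_i$. For every $f\in\mathbb U$, with $B^*$ defined by (A),*

$$\mathbb E_f\,\mathcal L(\hat f-f)\le C\,B^*(\varepsilon)+C\varepsilon^2\Big(\log\log\frac1\varepsilon+\sum_i\log\#\mathcal T_i\Big)\sum_{a\in\mathbb D,\ a\ge\varepsilon}\frac{\ell(a)}{a^2}.$$

*The constant $C$ depends only on $m$ and $p$.*

**Theorem 2.** *For every $\mathcal F\subset\mathbb U$, with $B^*$ defined by (B), there is an estimator such that*

$$\sup_{f\in\mathcal F}\mathbb E_f\,\mathcal L(\hat f-f)\le C\,B^*(\varepsilon),$$

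*where $C$ depends only on $m$ and $p$.*

**Remarks.**

1. The constants do not depend on the dimensions $d_i$. The estimator of Theorem 1 does not use the ideal bandwidths or the ideal weights.

2. For $\ell(t)=t^p$ with $p>2$, a remainder of order $\varepsilon^2$ in Theorem 1 is unavoidable. Take $\beta>0$ and a set $E$ of measure $\varepsilon^2$. Let $\mathcal T_i$ consist of two denoisers that ignore the data and return the sections of $0$ and of $\mathbf 1_E$. Small constant weights give $B^*(\varepsilon)=O(\varepsilon^p)$ for both functions. But their $\mathbb L_2$ distance is $\varepsilon$, so every estimator has risk at least $c\varepsilon^2$ at one of them. ◇

## 4. Anisotropic classes defined by their sections

### 4.1. The directional assumption

Let $s_i,p_i\in(0,\infty)$ and $L\ge1$. We say that $\mathcal F\subset\mathbb U$ satisfies **(H)** if, in the sense of (B),

$$\gamma_i(a,h)\le\Big(\frac{(Lh)^{s_i}}a\Big)^{p_i}\qquad\text{for all }a,h\in\mathbb D,\ i=1,\dots,m.$$

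This is what Markov's inequality would give for a bias of order $h^{s_i}$ in $\mathbb L_{p_i}$. Put

$$\frac1{\bar s}=\sum_i\frac1{s_i},\qquad\frac1\omega=\sum_i\frac1{p_is_i},\qquad q=\omega\Big(2+\frac1{\bar s}\Big),\qquad\zeta=\frac{\omega}{\bar s(\omega-1)}\quad(\text{if }\omega>1).$$

With $q_i=p_i(2s_i+1)$, this $q$ is the one in (2).

### 4.2. Minimax rates

Let $\mathcal R_\varepsilon(\mathcal F,p)=\inf_{\tilde f}\sup_{f\in\mathcal F}(\mathbb E_f\|\tilde f-f\|_p^2)^{1/2}$ and

$$\rho_\varepsilon=\begin{cases}\varepsilon^{2\bar s/(2\bar s+1)},&p<q,\\ \varepsilon^{2\bar s/(2\bar s+1)}(\log\frac1\varepsilon)^{1/p},&p=q,\\ \varepsilon^{2\omega/p},&p>q,\ \omega\le1,\\ \varepsilon^{(1+\zeta/p)/(1+\zeta/2)},&p>q,\ \omega>1.\end{cases}$$

**Theorem 3.** *Assume either that $p=2$ and $q\ne2$, or that $2<p<\infty$ and $\beta>0$. Every class satisfying (H) has $\mathcal R_\varepsilon(\mathcal F,p)\le C\rho_\varepsilon$, where $C$ depends only on $m,p,\beta,L$ and the $s_i,p_i$.*

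**Theorem 4.**

1. *Let $2\le p<\infty$, $\beta\le1/4$, and let the $s_i,p_i$ be arbitrary. There are $L$ and $c>0$ such that, for all small $\varepsilon$, some class $\mathcal F_\varepsilon$ satisfying (H) has $\mathcal R_\varepsilon(\mathcal F_\varepsilon,p)\ge c\rho_\varepsilon$.*
2. *Let $2<p<\infty$, $\beta=0$, $m=2$ and $d_1=d_2=1$. There are exponents $s_i,p_i$ with $p<q$, and constants $L$ and $\kappa>0$, such that, for all small $\varepsilon$, some class $\mathcal F_\varepsilon$ satisfying (H) has $\mathcal R_\varepsilon(\mathcal F_\varepsilon,p)\ge\varepsilon^{-\kappa}\rho_\varepsilon$.*

**Remark.** For $p=q=2$ we do not determine the exact rate. Losses with $p<2$ are covered only through $\|\cdot\|_p\le\|\cdot\|_2$, and $p=\infty$ is not treated. ◇

### 4.3. Adaptation under quadratic loss

Under quadratic loss no stability is required, so an ordinary risk bound is enough as input.

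**Corollary 1.** *Let $\hat f$ be the estimator of Theorem 1 with $\ell(t)=t^2$ and $\mathcal T_i=\{T_i\}$. Suppose that $f\in\mathbb U$ and that, for some $L\ge1$ and $s_i,q_i\in(0,\infty)$,*

$$\int\mathbb E\,\|T_i(z,\tau,f_z+\tau W_i)-f_z\|_{q_i}^{q_i}\,dz\le(L\tau^2)^{q_is_i/(2s_i+1)},\qquad\varepsilon\le\tau\le1,\quad i=1,\dots,m. \tag{11}$$

*If the number $q$ in (2) exceeds $2$, then*

$$\mathbb E_f\|\hat f-f\|_2^2\le C\,(L^m\varepsilon^2)^{2\bar s/(2\bar s+1)},$$

*where $C$ depends only on $m$ and the $s_i,q_i$.*

**Remark.** If all the $q_i$ equal $q_0$, then $q=q_0(2+1/\bar s)/(2m+1/\bar s)$. For $q_0=2m$ this always exceeds $2$. For $q_0<2m$ it is less than $2$ when the $s_i$ are large. The conclusion then fails for every estimator, because the classes of Theorem 4(1) satisfy (11) in that case (see Section 7.3). ◇

### 4.4. Two examples

Here the $\mathbb X_i$ are regarded as tori.

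**Proposition 2.** *Let $d_i=1$, and let $\mathcal F$ be the set of $f\in\mathbb U$ whose differences of order $l>\max s_i$ satisfy $\|\Delta^l_{te_i}f\|_{p_i^0}\le C_0|t|^{s_i}$, where $1\le p_i^0<\infty$. For some $\beta>0$ and any $p_i<p_i^0$, the class $\mathcal F$ satisfies (H) with some $L$.*

For $p\ge2$ we thus recover the exact rate of [7] on bounded periodic Nikolskii balls, in the whole region $\sum_i(p/p_i^0-1)/s_i<2$. That rate is known [9]. The next example has no joint smoothness assumption.

**Proposition 3.** *For each $i$ and each $t\in\mathbb D$ with $t\ge\varepsilon^2$, let $\mathcal K_{i,t}$ be a set of at most $N$ kernels on $\mathbb X_i$, where $N\ge3$, with $\|K\|_1\le C_0$ and $\|K\|_2^2\le C_0/t$. Consider the functions $f\in\mathbb U$ such that, for all these $i$ and $t$,*

$$\int\min_{K\in\mathcal K_{i,t}}\|K*f_z-f_z\|_{2m}^{2m}\,dz\le(C_0t^{s_i})^{2m}.$$

*On this class some estimator has $\mathbb E_f\|\hat f-f\|_2^2\le C(\varepsilon^2\log^mN)^{2\bar s/(2\bar s+1)}$, where $C$ depends only on $m$, $C_0$ and the $s_i$.*

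The minimum is inside the integral, so the kernel may change arbitrarily from one section to another. For instance, suppose that in each direction $f_z(y)=G_z(\xi_z\cdot y)$, with $G_z$ in a periodic Hölder ball of order $s_i$ and $\xi_z$ a nonzero integer vector with entries bounded by $1/\varepsilon$. The kernels $K_t(\xi\cdot y)$, with $K_t$ a periodized univariate kernel of high enough order, satisfy the assumptions. The rate is then the $m$-dimensional one, up to a power of $\max_id_i\log(1/\varepsilon)$, with no assumption on the map $z\mapsto\xi_z$.

## 5. Proofs of Theorems 1 and 2

Fix $f$, $\sigma$ and admissible weights $(\lambda_a)$. At each level choose a design from the menu that is either empty or has $\lambda=\lambda_a$. Put $\gamma_a=1$ in the first case and $\gamma_a=\sum_i\gamma_i(T_i,a,h_i;f)$ in the second. Let

$$\mathcal E=\sum_a\ell(a)\gamma_a+\sigma^2\log M\sum_{a\ge\varepsilon}\frac{\ell(a)}{a^2}.$$

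For $t_a\in[0,2]$, $v\ge0$ and $\varrho>0$, we have

$$v\sum_a\varphi(\alpha)t_a\le4v\,\varphi(\varrho v)+\frac1\varrho\sum_a\ell(\alpha)t_a. \tag{12}$$

To see this, separate the terms with $\alpha\le\varrho v$ from the others and use $\varphi(\alpha/2)\le\varphi(\alpha)/2$.

### 5.1. One step

Write $V=V(g,Y')$ and $S=\sum_a\ell(\alpha)\int|u|\,\hat\nu_a(du)$. Both are functions on $\mathbb X$.

**Lemma 2.** *The constants $H,\Lambda$ can be chosen so that, for every $g\in\mathbb U$, with $c_0=4^{-p}/2$,*

$$\mathbb E\Big[\langle f-g,V\rangle-\frac14\int S\Big]\ge c_0\,\mathcal L(f-g)-C\mathcal E.$$

*Proof.* Put $r=f-g$. Fix $a$, and let $n=\alpha^2/\sigma^2$, $\varkappa=\alpha/(2\sigma^2)$ and

$$J(u)=\langle r,u\rangle+\sigma W(u)-\tfrac\alpha2\|u\|_1,\qquad J_0(u)=\langle r,u\rangle-\tfrac\alpha4\|u\|_1.$$

Set $Z=\int e^{\varkappa J}d\Pi_a$ and $Z'=\int e^{\varkappa(J-J_0)}d\Pi_a$. Since $\|u\|_2^2\le\|u\|_1$, we have $\mathbb EZ'\le1$. Jensen's inequality gives $Z'\ge Z\exp(-\varkappa\int J_0\,d\hat\nu_a)$. Hence, by (7), for every nonrandom $\nu$,

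$$\mathbb E\int J_0\,d\hat\nu_a\ge\frac{\mathbb E\log Z}{\varkappa}\ge\int\Big[\langle r,u\rangle-\frac\alpha2\|u\|_1\Big]\nu(du)-\frac{2\alpha}n\mathrm{KL}(\nu,\Pi_a).$$

Take for $\nu$ the minimizer in $e_a:=\mathcal C_n(\Pi_a,u_a^*)$, and put $D_a=\int|u-u_a^*|\,\nu(du)$. Then $0\le D_a\le2$ and $\int D_a\le e_a$. The function $u_a^*$ has the sign of $r$, vanishes where $|r|\le\alpha$, and has modulus $1$ where $|r|\ge2\alpha$. Therefore

$$\mathbb E\int J_0\,d\hat\nu_a\ge\frac12\int|r|\,\mathbf 1\{|r|\ge2\alpha\}-\int|r|D_a-2\alpha e_a.$$

Multiply by $\varphi(\alpha)$ and sum over $a$. Wherever $r\ne0$, some $\alpha$ lies in $(|r|/4,|r|/2]$. So the first terms contribute at least $2\mathcal L(r/4)\ge2\cdot4^{-p}\mathcal L(r)$. Bound the second terms by (12) with $\varrho=4^{-p-1}$. We obtain

$$\mathbb E\Big[\langle r,V\rangle-\frac14\int S\Big]\ge4^{-p}\mathcal L(r)-(4^{p+1}+2)\sum_a\ell(\alpha)e_a. \tag{13}$$

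It remains to bound $e_a$. Passing from the chosen design to the mixture costs at most $\sigma^2\alpha^{-2}\log M$, and nothing when $a<\varepsilon$. The empty design has cost at most $1$. For any other design, (9) gives $n_1\cdots n_m\le n$. By Proposition 1 and Lemma 1, its cost is at most

$$4^m\Big[2\gamma_a+\frac mH|\{|r|>\alpha/2\}|+\frac{m\lambda_a}{2\Lambda a^2}\int r^2\mathbf 1\{|r|>\beta a\}\Big].$$

Now use $\sum_{\alpha<2t}\ell(\alpha)\le2^{p+1}\ell(t)$, the bound $\ell(\alpha)\le H^p\ell(a)$, and (5). They give

$$\sum_a\ell(\alpha)e_a\le2\cdot4^mH^p\,\mathcal E+m4^m\Big(\frac{2^{p+1}}H+\frac{H^p}{2\Lambda}\Big)\mathcal L(r).$$

Choose first $H$ and then $\Lambda$ large, and insert this in (13). □

### 5.2. One round

**Lemma 3.** *Let $R=\lceil2^{p+1}/(c_0\theta)\rceil$. The output of a round started from $g$ satisfies*

$$\mathbb E\,\mathcal L(f-\bar g)\le2^{-p-1}\mathcal L(f-g)+C\mathcal E.$$

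*Proof.* Let $\Phi(t)=\int_0^{|t|}\varphi$, so that $\Phi(t)\le\ell(|t|)$. At each point of $\mathbb X$ define

$$G(w)=\max_{|v|\le1}\{(v-g)w-\Phi(v-g)\}.$$

The maximum is attained at $v(w)=[g+\chi(w)]_1$. Since $\chi$ is odd and concave on $[0,\infty)$, we have $|v(w+u)-v(w)|\le2\chi(|u|)$. Hence

$$G(w+u)\le G(w)+(v(w+u)-g)u\le G(w)+(v(w)-g)u+2|u|\chi(|u|).$$

Take $u=\theta V$ and $t=\chi(|u|)$, so that $|u|\chi(|u|)=\ell(t)=\theta t|V|$. By (12) with $\varrho=16$,

$$\ell(t)\le\frac\theta4\ell(16t)+\frac{\theta S}{16}\le\frac{\ell(t)}4+\frac{\theta S}{16}.$$

It follows that $2\ell(t)\le\theta S/4$.

Consider the potential $\Psi(w)=\int[G(w)-(f-g)w]$. We have shown that

$$\Psi(w_{k+1})\le\Psi(w_k)-\theta\Big[\langle f-g_k,V_k\rangle-\frac14\int S_k\Big],$$

where $V_k$ and $S_k$ correspond to $(g_k,Y_k)$. Moreover $\Psi(0)=0$, and the choice $v=f$ in $G$ gives $\Psi\ge-\mathcal L(f-g)$. Since $Y_k$ is independent of $g_k$, Lemma 2 yields

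$$\theta\sum_{k<R}\big(c_0\,\mathbb E\mathcal L(f-g_k)-C\mathcal E\big)\le\mathcal L(f-g).$$

The convexity of $\mathcal L$ finishes the proof. □

### 5.3. End of the proofs

Let $\mathcal E_j$ and $\eta_j$ correspond to $\sigma_j$. Iterating Lemma 3 gives

$$\mathbb E\,\mathcal L(\hat f-f)\le2^{-pj_\varepsilon}\ell(1)+C\sum_{j=0}^{j_\varepsilon}2^{-(p+1)j}\mathcal E_j.$$

The first term is at most $\ell(2^{-j_\varepsilon})$. This is at most $B(\varepsilon)$, because $\Gamma(a,\eta)=1$ when $a<\eta$. Also $B(\eta_j)\le C2^{jp}B^*(\varepsilon)$.

For Theorem 1, fix admissible weights. At each level choose the design that attains $\Gamma(a,\eta_j\lambda_a^{-m/2})$, or the empty design if this number is $1$. After optimizing over the weights, the first part of $\mathcal E_j$ becomes $B(\eta_j)$. By (9), $\lambda$ and the $h_i$ are at least $\varepsilon^2$, so

$$M\le1+\big(1+2\log_2(1/\varepsilon)\big)^{m+1}\prod_i\#\mathcal T_i.$$

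Since $\sigma_j^2=2R4^j\varepsilon^2$ and $p\ge2$, summing over $j$ proves Theorem 1.

For Theorem 2, choose in advance, for each $j$, weights and designs such that $\sum_a\ell(a)\gamma_a\le2B(\eta_j)$ for all $f\in\mathcal F$. This is possible because $B(\eta_j)>0$. Let each menu consist of the chosen design alone. Then $M=1$ and the second part of $\mathcal E_j$ vanishes. □

## 6. Proofs of Theorem 3 and Corollary 1

### Step 1. The ideal bandwidth

Given $a\in\mathbb D$ and $\gamma\in(0,1]$, let $h_i$ be the largest element of $\mathbb D$ not exceeding $L^{-1}(a\gamma^{1/p_i})^{1/s_i}$. Then

$$\gamma_i(a,h_i)\le\gamma,\qquad h_1\cdots h_m\ge(2L)^{-m}a^{1/\bar s}\gamma^{1/\omega}. \tag{14}$$

Take $\gamma=((2L)^m\eta^2a^{-2-1/\bar s})^\omega$ when this is at most $1$, and otherwise use $\Gamma\le1$. We get $\Gamma(a,\eta)\le C(\delta/a)^q$, where $\delta=\delta(\eta)=(L^m\eta^2)^{\bar s/(2\bar s+1)}$. Hence, for all admissible weights,

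$$B(\eta)\le C\sum_a\ell(a)\min\{1,\lambda_a^{-m\omega}(\delta/a)^q\}. \tag{15}$$

If $\ell(t)=t^2$ or $\beta>0$, any weights with a small enough sum are admissible. Indeed, for $\beta>0$ and $\beta a<t$ we have $\ell(a)/a^2\le(2/\beta)^p\ell(t)/t^2$. If $\ell(t)=t^p$ with $p>2$ and $\beta>0$, small constant weights are also admissible.

### Step 2. The first three cases

Let $\ell(t)=t^p$, and let $\kappa>0$ be small. Apply (15) as follows.

- If $p<q$, take $\lambda_a\asymp(\delta/a)^\kappa$ for $a\ge\delta$, and $\lambda_a=0$ otherwise. Then $B(\eta)\le C\delta^p$.
- If $p=q>2$, take constant weights. Then $B(\eta)\le C\delta^p(1+\log_+(1/\delta))$.
- If $p>q$, take $\lambda_a\asymp a^\kappa$. Then $B(\eta)\le C\delta^q=C(L^m\eta^2)^\omega$.

Each bound, divided by $\eta^p$, is nonincreasing in $\eta$. So its value at $\varepsilon$ also bounds $B^*(\varepsilon)$. Theorem 2 now gives the first three cases.

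For Corollary 1, take $\beta=0$ and $p_i=q_i/(2s_i+1)$. By (11) and Markov's inequality, the inequality in (H) holds in the sense of (A) whenever $a\sqrt h\ge\varepsilon$. These are the only pairs $(a,h)$ used in (4) for $\eta\ge\varepsilon$. Thus $B^*(\varepsilon)\le C\delta(\varepsilon)^2$. The remainder in Theorem 1 is $O(\varepsilon^2\log^2\varepsilon)$, which is of smaller order.

### Step 3. An embedding lemma

Assume from now on that $p>q$ and $\omega>1$. Then $q>2$ and $\beta>0$. The next lemma takes the place of the Sobolev embedding.

**Lemma 4.** *For every $\xi\in(0,1)$ there is $c>0$ with the following property. Let $f,f'\in\mathcal F$, $r=f-f'$, $a\in\mathbb D$ and $\mu(a)=a^{-2}\int r^2\mathbf 1\{|r|>\beta a\}$. If $\mu(a)\le ca^\zeta$, then $|\{|r|>2a\}|\le\xi\mu(a)$.*

*Proof.* We may assume that $0<\mu=\mu(a)\le1$. Take $h_i$ as in (14), with $\gamma=\xi\mu/(16m)$. Choose a denoiser $T_i$ whose failure probability (3) is at most $2\gamma$ on $\mathcal F$. Let

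$$E_i=\Big\{z:\int r_z^2\,\mathbf 1\{|r_z|>\beta a\}\,dy>a^2h_i\Big\},$$

so that $|E_i|\le\mu/h_i$. Put $b=-r\mathbf 1\{|r|\le\beta a\}$.

For $z\notin E_i$, the signals $f_z+b_z$ and $f'_z$ are at $\mathbb L_2$ distance at most $a\sqrt{h_i}$. By Pinsker's inequality, the two laws of the observation are within $1/2$ in total variation. Where $|r(y,z)|>2a$, the output of $T_i$ cannot be within $a$ of both $f$ and $f'$. So the two probabilities of failure at such a point add up to at least $1/2$. Consequently $|\{|r|>2a,\ z\notin E_i\}|\le8\gamma$.

The rest of $\{|r|>2a\}$ lies in the intersection of the $m$ cylinders over the $E_i$. By the Loomis–Whitney inequality for product measures [2], this intersection has measure at most

$$\prod_i|E_i|^{1/(m-1)}\le\mu\Big(\frac{\mu}{h_1\cdots h_m}\Big)^{1/(m-1)}.$$

By (14), $\mu/(h_1\cdots h_m)\le C_\xi\,\mu^{1-1/\omega}a^{-1/\bar s}\le C_\xi\,c^{1-1/\omega}$. For small $c$ the intersection therefore has measure at most $\xi\mu/2$. □

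### Step 4. The sparse case

Let $A=\varepsilon^{2/(2+\zeta)}$. Since $q+\zeta=\omega(2+\zeta)$, we have $\varepsilon^{2\omega}=A^{q+\zeta}$ and $\rho_\varepsilon^p=A^{p+\zeta}$.

We change the loss. Let $\varphi(t)=t^{p-1}$ on $[0,A]$, continued by its tangent line. This loss meets the conditions of Section 2, and $\ell(t)\asymp t^2(t\wedge A)^{p-2}$. Since $2<q<p$, the weights $\lambda_a\asymp\min(a/A,A/a)^\kappa$ in (15) give $B(\eta)\le CA^{p-q}\eta^{2\omega}$. Hence $B^*(\varepsilon)\le CA^{p+\zeta}$.

Let $\hat f$ be given by Theorem 2. In a countable dense subset of $\mathcal F$, choose $\tilde f$ that minimizes $\mathcal L(\hat f-\tilde f)$ up to $A^{p+\zeta}$. Put $r=f-\tilde f$ and $X=\mathcal L(r)/A^{p+\zeta}$. The doubling property of $\ell$ gives $\mathbb EX\le C$.

For $a\ge A$ we have $\mu(a)\le Ca^{-2}A^{2+\zeta}X$. Thus Lemma 4 applies at every level $a\ge A'$, where $A'=C_\xi A(1+X)^{1/(2+\zeta)}$ and $C_\xi\ge1$. Therefore

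$$\|r\|_p^p\le4^p\sum_aa^p|\{|r|>2a\}|\le C\int(|r|\wedge A')^p+4^p\xi\sum_aa^p\mu(a).$$

Since $p>2$ and $\beta>0$, we have $\sum_aa^p\mu(a)\le C\|r\|_p^p$. For small $\xi$ the last term is absorbed by the left side, and

$$\|r\|_p^p\le C(A'/A)^{p-2}\mathcal L(r)\le CA^{p+\zeta}(1+X)^{(p+\zeta)/(2+\zeta)}.$$

The last exponent is at most $p/2$, so $\mathbb E\|r\|_p^2\le C\rho_\varepsilon^2$. □

## 7. Appendix

### 7.1. Proof of Proposition 1

Consider first two groups of variables $(y,z)$. Let $(\pi_z)$ be a prior for $v(\cdot,z)$ and $(\pi'_y)$ a prior for $v(y,\cdot)$. Given positive integers $n$ and $k$, we construct $\Pi$ such that

$$\mathcal C_{nk}(\Pi,v)\le4\,\mathcal C_n(\pi,v)+3\,\mathcal C_k(\pi',v). \tag{16}$$

Draw independent pairs $(z_j,u_j)$, $1\le j\le k$, with $z_j$ uniform and $u_j\sim\pi_{z_j}$. Call their joint law $P$. Put

$$\pi'_{y,j}(dU)\propto\exp\Big\{-\sum_{l<j}|U(z_l)-u_l(y)|\Big\}\pi'_y(dU),\qquad\bar u(y,z)=\frac1k\sum_{j=1}^k\int U(z)\,\pi'_{y,j}(dU).$$

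Let $\Pi$ be the law of $\bar u$ under $P$. It does not depend on $v$.

Now fix $v$. Let $\nu_z$ and $\nu'_y$ be the minimizers in the two costs, and put $e=\iint\|u-v(\cdot,z)\|_1\,\nu_z(du)\,dz$. Let $Q$ be defined like $P$, but with $u_j\sim\nu_{z_j}$. Then

$$e+\frac{\mathrm{KL}(Q,P)}{nk}=\mathcal C_n(\pi,v). \tag{17}$$

We have $t/3\le1-e^{-t}$ on $[0,2]$, and $1-t\le-\log t$ for $t>0$. Therefore

$$\begin{aligned}\frac13\sum_j\int|U(z_j)-u_j(y)|\,\pi'_{y,j}(dU)&\le-\sum_j\log\int e^{-|U(z_j)-u_j(y)|}\pi'_{y,j}(dU)\\&=-\log\int e^{-\sum_j|U(z_j)-u_j(y)|}\pi'_y(dU)\\&\le\mathrm{KL}(\nu'_y,\pi'_y)+\sum_j\int|U(z_j)-u_j(y)|\,\nu'_y(dU),\end{aligned}$$

where the last step is (7).

Divide by $k$, integrate over $y$ and take the expectation under $Q$. By the triangle inequality, the last expression becomes at most $\mathcal C_k(\pi',v)+e$. On the left, replacing $u_j(y)$ by $v(y,z_j)$ changes the result by at most $e/3$. Since $z_j$ is uniform and independent of $\pi'_{y,j}$, Jensen's inequality gives

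$$\mathbb E_Q\|\bar u-v\|_1\le3\,\mathcal C_k(\pi',v)+4e.$$

The law of $\bar u$ under $Q$ has divergence at most $\mathrm{KL}(Q,P)$ from $\Pi$. Together with (17), this proves (16).

For general $m$ we use induction. For each value of the last group of variables, merge the priors of the first $m-1$ groups. Their costs integrate by Fubini's theorem. Then apply (16) with $n=n_1\cdots n_{m-1}$ and $k=n_m$. □

### 7.2. Proof of Lemma 1

Put $b=-r\mathbf 1\{|r|\le\beta a\}$, so that $f+b-g=r\mathbf 1\{|r|>\beta a\}$. Let $\hat v_z=T(z,\tau,f_z+b_z+\tau W_i)$, and let $\nu_z$ be the law of $\psi((\hat v_z-g_z)/\alpha)$. The laws $\nu_z$ and $\pi_z$ are images of two Gaussian shifts under the same map. Hence

$$\int\mathrm{KL}(\nu_z,\pi_z)\,dz\le\frac1{2ha^2}\int r^2\mathbf 1\{|r|>\beta a\}.$$

Where $|\hat v-f|>a$, the difference between $\psi((\hat v-g)/\alpha)$ and $u_a^*$ is at most $2$. Elsewhere it is at most $a/\alpha=1/H$, and it vanishes if in addition $|r|\le\alpha/2$. Integrate and use (3). □

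### 7.3. Proof of Theorem 4(1)

Let $\delta=\varepsilon^{2\bar s/(2\bar s+1)}$. For $a\in\mathbb D$ put $\mu_a=(\delta/a)^q$, and call $a$ *usable* if $\varepsilon^2/a^2\le\mu_a\le1$. For a usable level let

$$k_i=\big\lceil(a\mu_a^{1/p_i})^{-1/s_i}\big\rceil,\qquad\text{so that}\qquad a^2/\varepsilon^2\le k_1\cdots k_m\le2^ma^2/\varepsilon^2.$$

A cell of level $a$ is a product of slabs of measures $1/k_1,\dots,1/k_m$. There are disjoint cells of level $a$ whose total measure lies in $[\mu_a/2,\mu_a]$. We take such cells at the following levels, all of which are usable for small $\varepsilon$:

- if $p<q$, the level in $[\delta,2\delta)$;
- if $p>q$ and $\omega\le1$, the level $1$;
- if $p>q$ and $\omega>1$, the level in $(A/2,A]$, where $A=\varepsilon^{2/(2+\zeta)}$;
- if $p=q$, all levels in $[\delta^{1-\kappa},\delta^{1-2\kappa}]$, for a small fixed $\kappa>0$.

In the last case the cells of level $a$ fit in a slab of thickness $\mu_a+1/k_1$. This is bounded by a positive power of $\varepsilon$, so the different levels can be placed disjointly.

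Write $a_Q$ for the level of a cell $Q$, and let $\mathcal F_\varepsilon$ consist of all the functions $\sum_Q\pm a_Q\mathbf 1_Q$. In every case $D:=\sum_Qa_Q^p|Q|\asymp\rho_\varepsilon^p$.

*Verification of (H).* On the section of a cell of level $a$, let $T_i$ return $a$ times the sign of the observed mean. Let it return $0$ outside the cells. Consider a threshold $a'$ and $\tau=a'\sqrt h$. Only the levels $a>a'/2$ can produce a failure, and for them the perturbation is at most $a/2$. So level $a$ contributes at most

$$\mu_a\exp\Big(-\frac1{32hk_i}\Big)\le C\mu_a(hk_i)^{s_ip_i}\le C\Big(\frac{h^{s_i}}a\Big)^{p_i}.$$

Summing over $a>a'/2$ gives (H).

When there is a single level, the left side of (11), with $q_i=p_i(2s_i+1)$, is similarly at most $Ca^{q_i}\mu_a(\tau^2k_i/a^2)^{s_ip_i}\le C\tau^{2s_ip_i}$. Thus (11) holds as well.

*Lower bound.* Give the signs the uniform distribution. Since $a_Q^2|Q|\le\varepsilon^2$, any guess of a given sign is wrong with probability at least $c_1=\mathbb P\{\mathcal N(0,1)>1\}$. Given an estimator $\tilde f$, guess each sign by that of $\int_Q\tilde f$. Let $X$ be the sum of $a_Q^p|Q|$ over the wrong guesses. Then $\|\tilde f-f\|_p^p\ge X$, $X\le D$ and $\mathbb EX\ge c_1D$. Hence $\mathbb E\|\tilde f-f\|_p^2\ge c_1D^{2/p}$. □

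### 7.4. Proof of Theorem 4(2)

Choose $s$ such that

$$2+\frac2s<p<\Big(2+\frac2s\Big)\Big(1+\frac1{4s}\Big).$$

Put $s_1=s_2=s$ and $sp_2=1+1/(4s)$, and take $p_1$ so large that $p<q$. Define $t$ by $t^{2+1/(2s)}=\varepsilon^2$. Let $k=\lceil t^{-1/s}\rceil$ and $E=[0,\varepsilon^2]$. The class consists of $0$ and of the functions

$$f_\xi(x_1,x_2)=\mathbf 1_E(x_2)+t\,\xi(x_1)\mathbf 1_{E^c}(x_2),$$

where $\xi$ equals $\pm1$ on each of $k$ equal intervals.

*Direction 1.* If $x_2\in E$, the section is the constant $0$ or $1$. Rounding the observed mean fails with probability at most $e^{-1/(8h)}$. If $x_2\notin E$, round the mean on each interval to $\{0,\pm t\}$. A failure requires $a<2t$, and then has probability at most $2e^{-1/(32hk)}$. Both bounds are at most $C(h^s/a)^{p_1}$.

*Direction 2.* The section is determined by its value on $E^c$, which lies in $\{0,\pm t\}$. Rounding the mean over $E^c$ identifies it except with probability at most $2e^{-t^2/(16\tau^2)}$. If $a<2t$, this is at most $Ch^{sp_2}$. If $a\ge2t$, a failure can only occur on $E$, and (3) is at most $C\varepsilon^2(\tau/t)^{2sp_2}\le Ch^{sp_2}$. So (H) holds with $\beta=0$.

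*Lower bound.* Let $\xi$ be uniformly distributed. The likelihood ratio of this mixture with respect to $f=0$ has second moment at most

$$e\,\cosh^k\!\Big(\frac{t^2}{k\varepsilon^2}\Big)\le\exp\Big(1+\frac{t^4}{2k\varepsilon^4}\Big)\le e^{3/2}.$$

The sum of the errors of any test between the two is therefore bounded below. Apply this to the test that compares with $1/2$ the mean of an estimator over $[0,1]\times E$. It gives $\mathcal R_\varepsilon\ge c\varepsilon^{2/p}$. On the other hand $\rho_\varepsilon=\varepsilon^{2/(2+2/s)}$, and $p>2+2/s$. □

### 7.5. Proof of Proposition 2

Use the compactly supported bounded univariate kernel $K$ of [7, Proposition 3], periodized with bandwidth $t\le1$. Its bias in direction $i$ is an average of $l$-th differences, so it has $\mathbb L_{p_i^0}$ norm at most $Ct^{s_i}$. Take $\beta=1/(3\|K\|_1)$. The perturbation then contributes at most $a/3$, and

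$$\gamma_i(a,h)\le C(t^{s_i}/a)^{p_i^0}+2e^{-ct/h}.$$

We may assume that $x=h^{s_i}/a\le1$. Choose $t=hx^{-\kappa}$ with $\kappa=(1-p_i/p_i^0)/s_i$. Then $t\le1$, and the bound becomes $Cx^{p_i}+2\exp(-cx^{-\kappa})\le C'x^{p_i}$. □

### 7.6. Proof of Proposition 3

On each section we use the comparison of kernels introduced in [3]. Norms are those of $\mathbb L_{2m}(\mathbb X_i)$. Given $Y'=f_z+\tau W_i$, let $\hat K$ minimize over $\mathcal K_{i,t}$ the quantity

$$D(K)=\max_{K'}\|K'*K*Y'-K'*Y'\|.$$

Let $\Xi$ be the largest of the norms $\|K*W_i\|$ and $\|K*K'*W_i\|$. For every $K$,

$$\|\hat K*Y'-f_z\|\le D(K)+D(\hat K)+\|K*Y'-f_z\|\le(2C_0+1)\|K*f_z-f_z\|+5\tau\Xi.$$

At each point, $\Xi$ involves at most $N+N^2$ centered Gaussian variables of variance at most $C/t$. Hence $\mathbb E\,\Xi^{2m}\le C(t^{-1}\log N)^m$.

If $\tau^2\log N>1$, let the denoiser return $0$. Otherwise let it return $\hat K*Y'$, with $t$ the smallest element of $\mathbb D$ that is at least $(\tau^2\log N)^{1/(2s_i+1)}$. This denoiser satisfies (11) with $q_i=2m$ and $L=C\log N$. Corollary 1 completes the proof. □
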